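# Exact Team Sizes for Collision-Free Indirect Influence under Locally Lipschitz Time-Invariant Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many cooperative nodes are needed to regulate repelled targets with uncertain dynamics in $\mathbb R^n$, $n\ge2$, when collisions are forbidden and every admissible initial state must be handled. Controllers are locally Lipschitz and time-invariant. They have no input bound, may be centralized, and may carry adaptive weights in a closed convex set. Let $D$ bound the drift, let $A$ be the largest push that one influencer can guarantee, and let $B$ be the smallest push that it can guarantee not to exceed. For even $n$, a team of $N$ influencers can regulate one target to any accuracy if and only if $D<NA$. For odd $n$, the condition is $D<(N-1)A-B$. For $M\ge2$ targets with finite interaction range, kept in well-separated regions, the smallest team has $M(\lfloor D/A\rfloor+2)$ members for every $n\ge 2$. Each target then needs one more influencer than a balance of forces suggests, and these spares cannot be shared. The lower bounds hold even if the uncertain terms are measured exactly.

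## I. Introduction

In an indirect influence problem, actuated nodes steer a target by choosing the positions from which they repel it. Gardenswartz, Fallin, Nino, and Dixon [1] treat a collaborative version with backstepping and a graph neural network. Their design gives every influencer the same desired position, which coincides with the target when the tracking error is zero. Physical agents cannot occupy such a formation, and the inter-agent force simulated in [1] is singular there. This raises the question of how large the team must be if its members have to stay apart from each other and from the target.

Existing controllers are based on switching [2], implicit control [3], and reduction to a nonholonomic vehicle [4]. A local guidance law with collision avoidance inside a herd is given in [5]. An exact test for one-step containment by a given formation appears in [6], and scaling laws for the number of herders needed by large herds are reported in [7]. To our knowledge, no necessary and sufficient team size is known for collision-free regulation under uncertainty.

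A separate literature, going back to Brockett [8] and Coron [9], gives topological conditions that continuous feedback must satisfy. The closest result is due to Kvalheim and Koditschek [10]. They show that a system which stabilizes a set of nonzero Euler characteristic must be able to match every small continuous "adversary" vector field at some state. Homological, barrier-function, and fiber-bundle versions are given in [11]–[13]. These conditions are necessary only, and they do not determine how large a disturbance can be rejected.

This paper proves matching upper and lower bounds for locally Lipschitz, time-invariant controllers with convex memory that work from every admissible state (Theorem 6.4). For one target, collision avoidance costs nothing in even dimensions. In odd dimensions, the team performs as if one member had changed sides and pushed as weakly as it could. For several well-separated targets with finite interaction range, every target needs its own spare, whatever the parity. The lower bounds that involve a spare also hold, in every dimension $n\ge2$, when success is required only from a contractible set of initial states, such as a ball of backstepping errors.

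The one-target lower bound follows the adversary method of [10], with an adversary that uses the whole uncertainty set. The bound for several targets uses a cup product, as in Lusternik–Schnirelmann theory [14]. For the upper bounds, we start from a navigation-type potential [15] and move all of its critical points to formations that push the targets the right way. Moving critical points by a diffeomorphism is an idea also used in synergistic hybrid control [16]. Möbius maps were used to steer sums of unit vectors by Hausmann and Rodriguez [17], [18], where the total length minus twice the longest link appears as a critical radius.

## II. Preliminaries

### A. Notation

Throughout, $n\ge2$ and $[N]\triangleq\{1,\dots,N\}$. The closed unit ball and the unit sphere of $\mathbb R^n$ are $\mathbb B$ and $\mathbb S$. Let $\operatorname{dir}(x)\triangleq x/\|x\|$, $[s]_+\triangleq\max\{s,0\}$, and $\operatorname{sat}(s)\triangleq\min\{[s]_+,1\}$. For $\|p\|<1$, define the Möbius map
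$$\mathsf m_p(b)\triangleq p+(1-\|p\|^2)\frac{b+p}{\|b+p\|^2},\qquad b\in\mathbb S .$$
Substitution shows that $\mathsf m_p$ maps $\mathbb S$ to itself, with inverse $\mathsf m_{-p}$. If $v\in\mathbb S$, $\|b+v\|\ge\delta$, and $0<\tau<\min\{\delta,1\}$, then
$$\|\mathsf m_{(1-\tau)v}(b)-v\|\le\tau+\frac{2\tau}{\delta-\tau}.\tag{1}$$

### B. Topological Facts

The Euler characteristic is denoted by $\chi$. For an open set $O\subseteq\mathbb R^L$ and a continuous map $H:O\to\mathbb R^L$ with compact zero set, $\deg(H,O)$ is the Brouwer degree at zero. It is invariant under homotopies whose zeros stay in a compact subset of $O$, and it vanishes if $H$ has no zero. We also use the following standard results.

**(F1)** [19] The space of $N$ distinct ordered points in $\mathbb R^n$ minus $M$ points is connected and has finite-dimensional rational homology. Its Euler characteristic is $\prod_{j=0}^{N-1}\bigl(1+(-1)^{n-1}(M+j)\bigr)$.

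**(F2)** [20, Ch. VII] Let $O\subseteq\mathbb R^L$ be open, with finite-dimensional rational homology. If $F:O\to O$ is homotopic to the identity and takes values in a compact subset of $O$, then $\deg(\mathrm{id}-F,O)=\chi(O)$.

**(F3)** [14, Ch. 1] If open sets $O_1,\dots,O_M$ cover a manifold and each closed form $\xi_m$ is exact on $O_m$, then $\xi_1\wedge\dots\wedge\xi_M$ is exact.

**(F4)** [21] In a connected manifold of dimension at least two, any finite set can be moved into any nonempty open set by a diffeomorphism.

**(F5)** [22] A discrete semialgebraic set is finite. A smooth semialgebraic function has finitely many critical values.

## III. Problem Formulation

### A. System Dynamics

The targets $x_m\in\mathbb R^n$, $m\in[M]$, and the influencers $y_i\in\mathbb R^n$, $i\in[N]$, obey
$$\dot x_m=h(t,x_m)+\sum_{i\in[N]}g(t,x_m,y_i)(x_m-y_i),\qquad \dot y_i=f_i(t,x,y)+u_i.\tag{2}$$
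Target $m$ has a fixed goal $c_m$, and its error is $e_m\triangleq x_m-c_m$. For $M=1$, (2) contains the tracking problem of [1], written in a frame that follows the desired trajectory $x_d$. In that frame, $-\dot x_d$ is part of $h$ and $f_i$.

Fix $0<R\le\infty$ and $0\le\rho_-<\rho_+\le\infty$, and let $I\triangleq(\rho_-,\rho_+)$. A state $(e,y)$ is *admissible* if
$$\|e_m\|<R,\qquad \|x_m-y_i\|>\rho_-,\qquad y_i\ne y_j$$
for all $m$, all $i$, and all $j\ne i$. For $M=1$, we also require $\|x_1-y_i\|<\rho_+$, which models a sensing radius and is vacuous if $\rho_+=\infty$. The admissible states form an open set $\mathcal X$.

**Assumption 3.1.** The functions $f_i$, $g$, and $h$ are continuous and satisfy
$$\|h\|\le D,\qquad 0\le\underline g(\|x_m-y_i\|)\le g(t,x_m,y_i)\le\overline g(\|x_m-y_i\|),\qquad\|f_i\|\le\overline f(e,y).\tag{3}$$
The constant $D\ge0$ is known, as are the locally Lipschitz functions $\underline g,\overline g$ on $(\rho_-,\infty)$ and $\overline f$ on $\mathcal X$.

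A triple $(f,g,h)$ satisfying Assumption 3.1 is called a *scenario*. The bound $\overline f$ may blow up at collisions. A lower bound on $g$ is not imposed in [1], but one is needed to exclude $g\equiv0$. Define
$$A\triangleq\sup_{s\in I}s\,\underline g(s),\qquad B\triangleq\inf_{s\in I}s\,\overline g(s).$$

**Assumption 3.2.** We have $0<A<\infty$. If $M\ge2$, then $R$ and $\rho_+$ are finite, $\overline g(s)=0$ for $s\ge\rho_+$, and the balls $\mathcal B_m\triangleq c_m+(R+\rho_+)\mathbb B$ are disjoint.

For $M\ge2$, it follows that $B=0$ and that an influencer acts on at most one target at a time.

Let $\mathcal C_e\triangleq\{y:(e,y)\in\mathcal X\}$ and $\mathcal C\triangleq\mathcal C_0$. For $M\ge2$, choose smooth functions $\beta_m$ with disjoint compact supports and $\beta_m=1$ on $\mathcal B_m$. For $M=1$, set $\beta_1\equiv1$. The time-one map $T_e$ of the vector field $\sum_m\beta_me_m$ translates the ball of radius $\rho_+$ about $c_m$ by $e_m$. Applied to each influencer, it is a diffeomorphism from $\mathcal C$ onto $\mathcal C_e$. Hence $\mathcal X$ is homotopy equivalent to $\mathcal C$, which is diffeomorphic to the space in (F1). Therefore
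$$\chi(\mathcal X)=0\iff M=1\text{ and }n\text{ is even}.\tag{4}$$

### B. Control Objective

Let $\Theta$ be a nonempty closed convex subset of a Euclidean space, and let $z\triangleq(e,y,\theta)\in\mathcal Z\triangleq\mathcal X\times\Theta$. A *controller* gives $u$ and $\dot\theta$ as locally Lipschitz functions of $z$ and of the current values $h(t,x_m)$ and $g(t,x_m,y_i)$. The velocity $\dot\theta$ must lie in the tangent cone of $\Theta$ at $\theta$. Explicit dependence on $t$ is not allowed.

This class includes neural network laws whose weights are updated with a Lipschitz projection, on any fixed communication graph. Access to the values of $h$ and $g$ only strengthens the lower bounds. The controller constructed below uses neither these values nor any memory.

A controller *succeeds on* a nonempty, relatively open set $\mathcal S\subseteq\mathcal Z$ if there is a compact set $\mathcal U\subset\mathcal S$ such that, in every scenario,

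1. every maximal solution starting in $\mathcal S$ exists in $\mathcal Z$ for all $t\ge0$, and
2. for each compact subset of $\mathcal S$, there is a time after which all solutions starting in that subset remain in $\mathcal U$.

It *succeeds globally* if $\mathcal S=\mathcal Z$, and it has *accuracy* $\epsilon$ if $\|e_m\|\le\epsilon$ on $\mathcal U$ for all $m$. Because $\mathcal U$ is compact, success includes a positive ultimate clearance between all nodes.

## IV. Control Synthesis

Set $\sigma\triangleq0$ if $M=1$ and $n$ is even, and $\sigma\triangleq1$ otherwise. In Sections IV and V, we suppose that $[N]$ is partitioned into teams $\mathcal T_1,\dots,\mathcal T_M$ with
$$(|\mathcal T_m|-\sigma)A-\sigma B>D,\qquad m\in[M].\tag{5}$$
Choose $s_A,s_B\in I$ so that (5) still holds with $s_A\underline g(s_A)$ and $s_B\overline g(s_B)$ in place of $A$ and $B$. Let $\varphi_t$ be the flow of a smooth, compactly supported vector field on $I$ with $\varphi_1(s_A)=s_B$. By continuity, there are $\eta>0$ and a compact interval $J\subset I$, with $s_A$ in its interior, such that for all $m$
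$$(|\mathcal T_m|-\sigma)A'-\sigma B'\ge D+2\eta,\tag{6}$$
where $A'\triangleq\min_{s\in J}s\underline g(s)$ and $B'\triangleq\max_{s\in\varphi_1(J)}s\overline g(s)$.

### A. Formation Potential

The parameter $v_m\in\mathbb B$ below is the direction in which target $m$ should move. The first step is a potential whose critical formations contain few influencers that push exactly against this direction.

**Lemma 4.1.** There are $\gamma>0$ and a smooth function $W:\mathbb B^M\times\mathcal C\to\mathbb R_{\ge0}$ with compact sublevel sets such that $\mathcal K\triangleq\{(v,q):\nabla_qW(v,q)=0\}$ is compact. Moreover, for all $(v,q)\in\mathcal K$ and all $m$,

(i) $\|c_m-q_i\|\in J$ for every $i\in\mathcal T_m$, and

(ii) at most $\sigma$ indices $i\in\mathcal T_m$ satisfy $\|\operatorname{dir}(c_m-q_i)+v_m\|<\gamma$.

*Proof.* For (ii), it suffices to show that at most $\sigma$ of these norms vanish. The $(\sigma+1)$-th smallest norm is then positive and continuous on the compact set $\mathcal K$, which provides $\gamma$.

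The set $\mathcal C$ is defined by finitely many polynomial inequalities $P_j(q)>0$ in the squared distances. The function
$$W_0(q)\triangleq\|q\|^2+\sum_j\frac1{P_j(q)}$$
is smooth and semialgebraic on $\mathcal C$, and its sublevel sets are compact.

*Case $\sigma=1$.* By Sard's theorem, $\nabla W_0$ has a regular value $p$. The function $W_0(q)-p^\top q+\|p\|^2/4$ is nonnegative and has compact sublevel sets. Its critical set is discrete, hence finite by (F5).

Consider the configurations in which, for each $m$, the distances $\|c_m-q_i\|$, $i\in\mathcal T_m$, lie in the interior of $J$ and the directions $\operatorname{dir}(c_m-q_i)$, $i\in\mathcal T_m$, are distinct. They form a nonempty open subset of the connected manifold $\mathcal C$. By (F4), composing with a diffeomorphism puts every critical point in this subset. Take $W$ to be the composite, independent of $v$. At most one of the distinct directions equals $-v_m$.

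*Case $\sigma=0$.* Take $c_1=0$ and identify $\mathbb R^n$ with $\mathbb C^{n/2}$. Then $W_0$ is invariant under $q\mapsto\mathrm e^{\mathrm it}q$, and its critical set is compact by (F5). Apply one diffeomorphism of $I$ to all the radii $\|q_i\|$, chosen to send the critical radii into the interior of $J$. This gives a rotation-invariant function $W_1$ whose critical set has a relatively compact open neighborhood $\mathcal N$ on which (i) holds.

Let $\beta\ge0$ be smooth and compactly supported in $\mathcal C$, with $\beta=1$ on $\mathcal N$. Let $\zeta_i\triangleq v^*\operatorname{dir}(q_i)$, where $v^*$ is the conjugate transpose, so that $|\zeta_i|\le1$. Define
$$W(v,q)\triangleq W_1(q)+\delta\,\beta(q)\sum_{i\in[N]}\Bigl(\frac\pi2-\arg(N+1-N\zeta_i)\Bigr).$$
Each summand is smooth and positive, since $N+1-N\zeta_i$ has positive real part. The norm of $\nabla W_1$ has a positive lower bound on $\operatorname{supp}\beta\setminus\mathcal N$. For small $\delta>0$, all critical points of $W(v,\cdot)$ therefore lie in $\mathcal N$.

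On $\mathcal N$,
$$\frac{d}{dt}\Big|_{t=0}W(v,\mathrm e^{\mathrm it}q)=\delta\sum_{i\in[N]}\Bigl(\operatorname{Re}\frac{N+1}{N+1-N\zeta_i}-1\Bigr).$$
Every summand exceeds $-1$. If $\operatorname{dir}(c_1-q_i)=-v$, then $\zeta_i=1$ and the $i$-th summand equals $N$. The sum is then positive, so $q$ is not critical. ∎

### B. Turning the Formation

The second step deforms space so that all but at most $\sigma$ members of each team line up behind their target. A member that cannot be turned is sent to the distance at which it does the least harm.

**Lemma 4.2.** There are diffeomorphisms $\Psi_{e,v}:\mathcal C\to\mathcal C_e$, depending smoothly on $(e,v)$, and a constant $C_0$ with the following property. If $(v,q)\in\mathcal K$ and $y=\Psi_{e,v}(q)$, then for all values of $g$ and $h$ allowed by (3),
$$\|\dot e_m\|\le C_0,\qquad\text{and}\qquad v_m^\top\dot e_m\ge\eta\ \text{ whenever }\|v_m\|=1.$$

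*Proof.* Let $\psi:\mathbb R^n\to[0,1]$ be smooth, with $\psi(x)=1$ for $\|x\|\le\gamma/2$ and $\psi(x)=0$ for $\|x\|\ge\gamma$. Let $\vartheta:I\to[0,1]$ be smooth and compactly supported, with $\vartheta=1$ on the compact set $J'\triangleq\bigcup_{0\le t\le1}\varphi_t(J)$. For small $\tau>0$, send the point $c_m-sb$, where $s\in I$ and $b\in\mathbb S$, to $c_m-s'b'$, where
$$s'\triangleq\varphi_{\psi(b+v_m)}(s),\qquad b'\triangleq\mathsf m_{(1-\tau)\vartheta(s')v_m}(b).\tag{7}$$
This map is the composition of the diffeomorphisms $(s,b)\mapsto(s',b)$ and $(s',b)\mapsto(s',b')$. It is the identity near both ends of $I$, so it extends by the identity outside the shells. Let $\Psi_{e,v}$ apply (7) and then $T_e$ to each influencer.

Let $(v,q)\in\mathcal K$. For $i\in\mathcal T_m$, write $c_m-q_i=sb$. Then $s\in J$ and $x_m-y_i=s'b'$ with $s'\in J'$. Members of other teams are out of range of target $m$. This gives the bound $C_0$.

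Now let $\|v_m\|=1$. Influencer $i\in\mathcal T_m$ contributes $g\,s'\,v_m^\top b'$ to $v_m^\top\dot e_m$, and there are three cases.

- If $\|b+v_m\|\ge\gamma$, then $s'=s$. By (1), the contribution is at least $A'-o(1)$, uniformly as $\tau\to0$.
- If $\gamma/2\le\|b+v_m\|<\gamma$, then (1) makes the contribution nonnegative for small $\tau$.
- If $\|b+v_m\|<\gamma/2$, then $s'\in\varphi_1(J)$, and the contribution is at least $-B'$.

By Lemma 4.1(ii), at most $\sigma$ members fall under the last two cases. The drift contributes at least $-D$. For small $\tau$, the claim follows from (6). ∎

### C. Control Design

Fix $\epsilon\in(0,R)$. Let $\ell:[0,R)\to\mathbb R_{\ge0}$ be smooth and convex, with $\ell=0$ on $[0,\epsilon/2]$, $\ell(\epsilon)=3$, and $\ell(s)\to\infty$ as $s\to R$. Let $v_m(e)\in\mathbb B$ be a smooth function of $e_m$ that equals $-\operatorname{dir}(e_m)$ for $\|e_m\|\ge\epsilon/2$. For $\mu>0$, define
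$$V(e,y)\triangleq\sum_{m}\ell(\|e_m\|)+\mu\,W\bigl(v(e),\Psi_{e,v(e)}^{-1}(y)\bigr).$$
The function $V$ is smooth, and its sublevel sets are compact subsets of $\mathcal X$. When $u=0$, the largest value of $\dot V$ allowed by (3) is
$$\alpha\triangleq\sum_m\Bigl(D\|\nabla_{e_m}V\|+\sum_i\max_{\hat g\in\{\underline g,\overline g\}}\hat g(\|x_m-y_i\|)\,(x_m-y_i)^\top\nabla_{e_m}V\Bigr)+\overline f\sum_i\|\nabla_{y_i}V\| .$$
This is a known, locally Lipschitz function of $(e,y)$. With $\lambda\triangleq\eta/(4M\epsilon)$, we use a pointwise min-norm law [23], switched off where $V$ is small:
$$u\triangleq-\operatorname{sat}(V-2)\,\frac{[\alpha+\lambda]_+}{\|\nabla_yV\|^2}\,\nabla_yV,\tag{8}$$
with $u\triangleq0$ where $\nabla_yV=0$.

## V. Stability Analysis

The input has no effect on $\dot V$ where $\nabla_yV=0$. At such states the formation is already doing the required work.

**Proposition 5.1.** If $\mu$ is small enough, then $\nabla_yV=0$ and $V\ge2$ together imply $\alpha\le-2\lambda$.

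*Proof.* Let $q=\Psi^{-1}_{e,v(e)}(y)$. Since $\Psi_{e,v}$ is a diffeomorphism, $\nabla_yV=0$ means that $(v(e),q)\in\mathcal K$. The dependence of $q$ on $e$ then drops out of the chain rule, and
$$\nabla_{e_m}V=-\ell'(\|e_m\|)\,v_m+\mu\Bigl(\frac{\partial v_m}{\partial e_m}\Bigr)^{\!\top}\nabla_{v_m}W .$$
The Jacobian $\partial v_m/\partial e_m$ is bounded, and $\nabla_{v_m}W$ is bounded on $\mathcal K$. Also, $\|v_m\|=1$ whenever $\ell'(\|e_m\|)>0$. Lemma 4.2 therefore gives
$$\alpha\le-\eta\sum_m\ell'(\|e_m\|)+\mu C_1,$$
with $C_1$ independent of $\mu$ and of the state.

Choose $\mu$ so that $\mu C_1\le2\lambda$ and $\mu W\le1$ on $\mathcal K$. Then $V\ge2$ forces $\ell(\|e_m\|)\ge1/M$ for some $m$. The convex function $\ell$ rises from $0$ to $1/M$ within $[0,\epsilon]$, so $\ell'(\|e_m\|)\ge1/(M\epsilon)$. Hence $\alpha\le-4\lambda+2\lambda$. ∎

**Theorem 5.2.** Let Assumptions 3.1 and 3.2 and condition (5) hold, and choose $\mu$ as in Proposition 5.1. Then (8) is locally Lipschitz and succeeds globally with accuracy $\epsilon$. In every scenario, every solution satisfies
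$$V(t)\le\max\{3,\;V(0)-\lambda t\},\qquad t\ge0.\tag{9}$$

*Proof.* At a point where $\nabla_yV=0$, either $V<2$ or $\alpha+\lambda<0$. In both cases $u$ vanishes near that point. At all other points the denominator in (8) is positive. Thus $u$ is locally Lipschitz.

Suppose that $V\ge3$. If $\nabla_yV\neq0$, then $\dot V\le\alpha-[\alpha+\lambda]_+\le-\lambda$. If $\nabla_yV=0$, then $\dot V\le\alpha\le-2\lambda$. This proves (9) on the interval of existence. The solution stays in a compact subset of $\mathcal X$, so it exists for all $t\ge0$. Take $\mathcal U\triangleq\{V\le3\}$. On this set $\ell(\|e_m\|)\le3$, so $\|e_m\|\le\epsilon$. ∎

## VI. Lower Bounds and Exact Team Sizes

In Lemma 6.1 and Propositions 6.2 and 6.3, we fix a controller that succeeds on $\mathcal S$, where
$$\text{either }\mathcal S=\mathcal Z\text{ and }\sigma=1,\quad\text{or }\mathcal S\text{ is contractible}.\tag{10}$$
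In both cases $\chi(\mathcal S)\ne0$, by (4) in the first.

Let $\mathcal W\triangleq(D\mathbb B)^M\times[0,1]^{NM}$. For $w=((h_m),(\kappa_{im}))\in\mathcal W$, let $X(z,w)$ be the closed-loop velocity when $f=0$, the drift of target $m$ is $h_m$, and the gain between $y_i$ and $x_m$ is $(1-\kappa_{im})\underline g+\kappa_{im}\overline g$.

Let $\Pi z$ be obtained from $z$ by replacing $\theta$ with its nearest point in $\Theta$. The set $\widetilde{\mathcal S}\triangleq\Pi^{-1}(\mathcal S)$ is open in the ambient space $\mathbb R^L$ and deformation retracts onto $\mathcal S$. On it, define
$$\widetilde X(z,w)\triangleq X(\Pi z,w)+\Pi z-z .$$

**Lemma 6.1.** For every $w\in\mathcal W$, all zeros of $\widetilde X(\cdot,w)$ lie in $\mathcal U$. Moreover, $\deg(-\widetilde X(\cdot,0),\widetilde{\mathcal S})=\chi(\mathcal S)$.

*Proof.* The vector $z-\Pi z$ has nonpositive inner product with every vector whose $\theta$-component lies in the tangent cone of $\Theta$ at the projected point. Hence $z-\Pi z$ can equal such a vector only if both are zero.

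It follows that a zero $z$ of $\widetilde X(\cdot,w)$ lies in $\mathcal S$ and satisfies $X(z,w)=0$. At $z$, the points $x_m$ are distinct, and so are the pairs $(x_m,y_i)$. Using bump functions, we can choose a time-independent scenario with $f=0$ that takes the values prescribed by $w$ at these points. In that scenario $z$ is an equilibrium, so $z\in\mathcal U$.

Let $\phi_t$ be the semiflow for the scenario $f=0$, $h=0$, $g=\underline g$, whose vector field is $X(\cdot,0)$. The entry times into $\mathcal U$ are locally bounded. A partition of unity therefore gives a continuous function $t_*:\mathcal S\to(0,\infty)$ with $\phi_{t_*(z)}(z)\in\mathcal U$. Define $F(z)\triangleq\phi_{t_*(\Pi z)}(\Pi z)$. As a self-map of $\widetilde{\mathcal S}$, it is homotopic to the identity: along the semiflow if $\mathcal S=\mathcal Z$, and automatically if $\mathcal S$ is contractible. By (F2), $\deg(\mathrm{id}-F,\widetilde{\mathcal S})=\chi(\mathcal S)$.

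Set $Y_t(z)\triangleq(\phi_t(z)-z)/t$ for $t>0$, and $Y_0\triangleq X(\cdot,0)$. This family is jointly continuous, and its $\theta$-component lies in the tangent cone because $\Theta$ is convex. With $t_*=t_*(\Pi z)$, the maps
$$z\mapsto z-\Pi z-(1-s+st_*)\,Y_{st_*}(\Pi z),\qquad 0\le s\le1,$$
join $-\widetilde X(\cdot,0)$ to $\mathrm{id}-F$. At a zero of any of them, $z=\Pi z$ and $Y_{st_*}(z)=0$. Such a point is stationary or periodic, so it lies in $\mathcal U$. The two degrees are therefore equal. ∎

Fix a bounded open set $\mathcal D$ with $\mathcal U\subset\mathcal D$ and $\overline{\mathcal D}\subset\widetilde{\mathcal S}$. By Lemma 6.1, $\deg(\widetilde X(\cdot,0),\mathcal D)\neq0$.

**Proposition 6.2.** If $M=1$ and a controller succeeds on a set satisfying (10), then $D<(N-1)A-B$.

*Proof.* Let $b(z)\triangleq\operatorname{dir}(x_1-y_1)$, which is continuous because collisions are excluded. Define $w(z)$ by $h_1=Db(z)$, $\kappa_{11}=1$, and $\kappa_{i1}=0$ for $i\ge2$. By Lemma 6.1, the homotopy $\widetilde X(z,sw(z))$, $0\le s\le1$, has no zero on $\partial\mathcal D$. Thus $z\mapsto\widetilde X(z,w(z))$ has nonzero degree on $\mathcal D$.

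The degree is unchanged if $\nu b(z)$ is added to the $e$-component, for small $\nu>0$. The perturbed map therefore has a zero, at which
$$\bigl(D+\nu+\|x_1-y_1\|\,\overline g(\|x_1-y_1\|)\bigr)\,b=-\sum_{i\ge2}\underline g(\|x_1-y_i\|)(x_1-y_i).$$
Taking norms gives $D+\nu+B\le(N-1)A$. ∎

With several targets, an adversary that follows a fixed influencer is not enough, because the controller may send that influencer to another target. The next proof replaces it by a differential form that treats all influencers alike.

**Proposition 6.3.** If $M\ge2$ and a controller succeeds on a set satisfying (10), then $N\ge M(k+1)$, where $k\triangleq\lfloor D/A\rfloor+1$.

*Proof.* Suppose that $N<M(k+1)$.

*Step 1: Territories.* Choose a point $o$ that lies on no line through two goals. Choose disjoint open convex cones $C_m$ with apex $o$ and $c_m\in C_m$. Let $Q$ be a diffeomorphism of $\mathbb R^n$ that acts on each $\mathcal B_m$ as a homothety about $c_m$, with a positive ratio so small that $Q(\mathcal B_m)\subset C_m$. Such a map is obtained by radial contractions inside slightly larger disjoint balls.

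Define the smooth maps $b_{im}(z)\triangleq\operatorname{dir}(Q(y_i)-Q(x_m))$, and let
$$a_{im}(z)\triangleq\|y_i-x_m\|\,\underline g(\|y_i-x_m\|)\in[0,A].$$
If $a_{im}>0$, then $y_i\in\mathcal B_m$, so $b_{im}=\operatorname{dir}(y_i-x_m)$. Let $\omega_m$ be an $(n-1)$-form on $\mathbb S$ with integral one and support in $(C_m-o)\cap\mathbb S$. Since $Q(x_m)\in C_m$ and $C_m$ is a convex cone,
$$a_{im}>0\ \text{ or }\ b_{im}\in\operatorname{supp}\omega_m\quad\Longrightarrow\quad Q(y_i)\in C_m.\tag{11}$$

*Step 2: Equilibria.* For $v\in\mathbb B^M$, let $w(v)$ have $h_m=Dv_m$ and $\kappa_{im}=0$. Define
$$H(v,z)\triangleq\widetilde X(z,w(v))+\nu\,(v,0,0).$$
By Lemma 6.1 and compactness, $H$ has no zero on $\mathbb B^M\times\partial\mathcal D$ for small $\nu>0$.

Let $(v,z)\in\mathbb S^M\times\mathcal D$ be a zero of $H$. The $e_m$-component reads
$$(D+\nu)\,v_m=\sum_ia_{im}b_{im},\qquad\text{where }D+\nu\ge(k-1)A+\nu.\tag{12}$$
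Since $N<M(k+1)$, there is an $m$ for which $\mathcal J\triangleq\{i:Q(y_i)\in C_m\}$ has at most $k$ elements. By (11), only these indices contribute to (12). Taking the inner product of (12) with $v_m$ shows that $|\mathcal J|=k$ and that $a_{im}v_m^\top b_{im}\ge\nu$ for every $i\in\mathcal J$.

Thus $(v,z)$ lies in the open set $O_{m,\mathcal J}\subseteq\mathbb S^M\times\mathcal D$ defined by
$$a_{im}>\tfrac\nu2,\ \ v_m^\top b_{im}>0\quad(i\in\mathcal J),\qquad a_{im}<\tfrac\nu2,\ \ b_{im}\notin\operatorname{supp}\omega_m\quad(i\notin\mathcal J).$$
For fixed $m$, these sets are disjoint as $\mathcal J$ ranges over the $k$-element subsets of $[N]$. Let $O_m$ be their union, and let $O\triangleq\bigcup_mO_m$. Then $O$ contains every zero of $H$ in $\mathbb S^M\times\mathcal D$.

*Step 3: An exact form.* On $\mathbb S^M\times\mathcal D$, use pullbacks to define the closed forms
$$\xi_m\triangleq k\,v_m^*\omega_m-\sum_ib_{im}^*\omega_m,\qquad\Xi\triangleq\xi_1\wedge\dots\wedge\xi_M .$$
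On $O_{m,\mathcal J}$, the terms with $i\notin\mathcal J$ vanish. Each of the $k$ maps $b_{im}$, $i\in\mathcal J$, is nowhere antipodal to $v_m$ there, and so is homotopic to $v_m$. Hence $\xi_m$ is exact on $O_{m,\mathcal J}$, and by disjointness on $O_m$. By (F3), $\Xi$ is exact on $O$.

*Step 4: An integral computed twice.* Choose $\delta>0$ such that $\|H\|\ge3\delta$ on the compact set
$$(\mathbb B^M\times\partial\mathcal D)\cup\bigl((\mathbb S^M\times\overline{\mathcal D})\setminus O\bigr).$$
Let $H'$ be smooth, with $\|H'-H\|<\delta$ on $\mathbb B^M\times\overline{\mathcal D}$. Let $\Omega$ be an $L$-form on $\mathbb R^L$ with integral one, supported in the ball of radius $\delta$ about zero. For $t\in[0,1]$, let $\Omega_t$ be its pullback to $\mathbb S^M\times\mathcal D$ under $(v,z)\mapsto H'(tv,z)$. The pullback under the whole homotopy is closed and compactly supported in $[0,1]\times\mathbb S^M\times\mathcal D$. By Stokes' theorem,
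$$\int_{\mathbb S^M\times\mathcal D}\Xi\wedge\Omega_0=\int_{\mathbb S^M\times\mathcal D}\Xi\wedge\Omega_1 .$$
The closed form $\Omega_1$ has compact support in $O$, where $\Xi$ is exact. Hence the right side is zero.

The form $\Omega_0$ is a top-degree form on $\mathcal D$, and its integral is $\deg(\widetilde X(\cdot,0),\mathcal D)=\pm\chi(\mathcal S)$. Each $b_{im}^*\omega_m$ is a form of positive degree on $\mathcal D$, so its product with $\Omega_0$ vanishes. Only the product of the terms $k\,v_m^*\omega_m$ remains, and the left side equals $\pm k^M\chi(\mathcal S)\neq0$. This is a contradiction. ∎

**Theorem 6.4.** Let $n\ge2$, and let Assumptions 3.1 and 3.2 hold. A controller in the class of Section III-B that succeeds globally exists if and only if

(a) $D<NA$, when $M=1$ and $n$ is even;

(b) $D<(N-1)A-B$, when $M=1$ and $n$ is odd;

(c) $N\ge M(\lfloor D/A\rfloor+2)$, when $M\ge2$.

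When the relevant inequality holds, every accuracy $\epsilon\in(0,R)$ is attained by the memoryless law (8). Moreover, for every $n\ge2$, success on a contractible set requires the inequality in (b) if $M=1$, and the inequality in (c) if $M\ge2$.

*Proof.* The inequalities in (a) and (b) are exactly (5). In case (c), form teams of at least $k+1$ members. Then (5) holds because $B=0$ and $kA>D$. Theorem 5.2 gives sufficiency in all three cases.

Propositions 6.2 and 6.3 give necessity in (b) and (c), as well as the statement about contractible sets. For (a), suppose that $D\ge NA$. Fix $b\in\mathbb S$, and take $g=\underline g$ and $h\equiv Db$. Then $b^\top\dot e_1\ge D-NA\ge0$ for every input. A solution that starts with $b^\top e_1$ above its maximum over $\mathcal U$ never enters $\mathcal U$. ∎

**Remark 6.5.** Propositions 6.2 and 6.3 do not apply to switched or explicitly time-varying laws, such as that of [2], or to nonconvex memory. Nor do they exclude success from almost every initial state. The law (8) establishes achievability, but it is centralized and we give no bound on its control effort.

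## VII. Examples

The following counts are evaluated from Theorem 6.4. No simulation is reported.

The numerical study in [1] has $n=3$ and the gain $g(s)=0.1\exp(-10^{-6}s^2)$. Its drift satisfies $\|h\|\le0.065$, and its reference satisfies $\|\dot x_d\|\le0.462$. Take $D=0.527$ and $\underline g=\overline g=g$, and require each influencer to stay between $1$ m and $2$ m from the target. To five decimal places, $A=0.2$ and $B=0.1$.

Since $2A<D<3A$, three influencers can overpower every drift of this size, and three are necessary and sufficient in $\mathbb R^2$ or $\mathbb R^4$. In $\mathbb R^3$ we have $3A-B<D<4A-B$, so the smallest team has five members. If the gain is known only to lie between $g$ and $10g$, the planar count is still three, while the count in $\mathbb R^3$ rises to nine.

Next, consider a planar gain of finite range, with $D<A$. One influencer regulates one target from every admissible state. Two well-separated targets require four influencers, however far apart their goals are.

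## VIII. Conclusion

We found the exact team size for global, collision-free indirect influence by locally Lipschitz, time-invariant feedback with convex memory. The result covers one target, and several well-separated targets with finite interaction range. Except for one target in an even dimension, the count exceeds what a balance of forces requires. Better learning cannot close the gap within this class, since it remains when the drift and gains are measured exactly. It is open whether the same team sizes can be attained on a sparse communication graph, and how they change when the interaction ranges of different targets overlap.
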